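# Limits of Approximating the Maximal Distance Between Groups When Faced With Many Sensitive Attributes: Near-Tight Trade-offs in General Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum version of the fairness measure HFM of Bian, Luo and Xu is built on the largest distance from an instance to the nearest instance of another group. Their algorithms sort the data without looking at the sensitive attribute (SA) and then evaluate a few distances. We ask how accurate any such method can be in a general $n$-point metric with polynomially bounded integer distances. The method may store $s\ge n$ bits before seeing the SA and evaluate $q$ distances afterwards. It may be randomised, and other computation is free.

For every approximation factor $2\le\alpha<3$, we prove that the optimal trade-off is $s^2q=n^{4\pm o(1)}$, for $s$ up to $n^{3/2-o(1)}$. For $1\le\alpha<2$, it is $sq=n^3$ up to logarithms, for $s$ up to $n^2/\mathrm{polylog}\,n$. For every fixed $\alpha>3$, near-linear storage suffices with no evaluations. Thus 3 is the threshold for near-linear cost. The lower bounds are unconditional and hold for binary SAs under the $\ell_\infty$ norm in dimension $n$. For Euclidean data, we obtain a lower bound only for exact evaluation.

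**Index Terms:** Fairness, multi-attribute protection, Hausdorff distance, lower bounds

## 1 Introduction

An audit of a machine learning model may examine one dataset under many SAs and their intersections. The geometry of the data stays fixed while the division into groups changes. It is therefore natural to organise the data once and make each further SA cheap to evaluate.

Bian, Luo and Xu [1] measure discrimination through the distance from each instance to the nearest instance outside its group. Their algorithms, *ApproxDist* and *ExtendDist*, sort the instances along random directions and compare each with a few members of other groups that are close in the order. The sorting never uses the SA, and each SA costs $O(n\log n)$ operations for constant hyperparameters. Their analysis assumes evenly distributed data, which leaves open what accuracy this cost can guarantee.

We study this question for the maximal distance in general metrics with polynomially bounded integer distances. We replace the sorted orders by an arbitrary *index* of $s$ bits, built without the SA. We replace the scan by $q$ adaptive distance evaluations, called *probes*, and do not charge for other computation. Up to factors $n^{o(1)}$, the answer for $s\ge n$ is as follows.

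| Factor | Optimal number of probes | Least $s+q$ |
|---|---|---|
| $1\le\alpha<2$ | $n^3/s$ until $s$ reaches $n^2$, then none | $n^{3/2}$ |
| $2\le\alpha<3$ | $n^4/s^2$ until $s$ reaches $n^{3/2}$, then none | $n^{4/3}$ |
| fixed $\alpha>3$ | none | $n$ |

The middle row is the main result. Hardness below factor 3 usually comes from encoding a bipartite graph with distances 1 and 3. That is not enough here, because an instance far from all other groups has neighbours that are also fairly far from them. An algorithm can exploit this, and factor 2 is polynomially cheaper than exact evaluation.

This paper makes three contributions:

- We prove the lower bounds in the table for randomised methods with two-sided error and binary SAs.
- We give nearly matching schemes for SAs with any number of values. One is a deterministic $(3+\varepsilon)$-approximation that takes near-linear time per SA after polynomial-time preprocessing.
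- We derive consequences for the hyperparameters of *ExtendDist*, for HFM under the $\ell_\infty$ norm, and for exact Euclidean evaluation.

## 2 Related Work

We first review approximations of distances between sets, and then lower bounds for indices with probes.

### 2.1 Approximating distances between sets

HFM was introduced for binary SAs in [2] and extended in [1]. For a binary SA, its maximal distance is the Hausdorff distance. This admits fast approximation in low Euclidean dimension [3] and, after preprocessing each set, in low doubling dimension [4]. The average version is a Chamfer distance, which has a near-linear $(1+\varepsilon)$-approximation in $\ell_1$ and $\ell_2$ [5].

For general metrics, the best earlier probe-free indices we know are the distance oracles of Thorup and Zwick [6]. They give factor $2k-1$ with about $n^{1+1/k}$ bits. Size $n^{3/2}$ thus gives factor 3, and near-linear size gives a factor that grows with $n$. For the maximal distance, we obtain factors 2 and $3+\varepsilon$ at these sizes. The first scheme borrows the neighbour lists and landmarks of [6]. The second uses the disjoint-ball argument familiar from bottleneck clustering [7].

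### 2.2 Indices with probes

Our model is that of systematic data structures [8]. The closest work is by Chakraborty, Kamma and Larsen [10], following Larsen and Williams [9]. They prove $sq=\Omega(n^3)$ for Boolean matrix-vector multiplication, which has $n$ output bits, and nearly match this at $s\approx n^{3/2}$. Our first row is an analogue for a single output value. Our count of informative probes in Lemma 7 adapts their encoding argument.

Garg et al. [11] prove $sq=\Omega(n^2)$ for set disjointness queries and for graph distances within a factor below 2. Neither work gives the second row.

We also use dense graphs made of induced matchings, following Behrend's sphere construction, Ruzsa and Szemerédi [12], and Alon, Moitra and Sudakov [13]. The other borrowed tools are the communication lower bound for Tribes [14], [15] and a leave-one-out argument in the spirit of [16].

## 3 Methodology

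Let $S$ be a set of $n$ instances with a metric $d$. We allow distinct instances to be at distance zero, and assume that distances are integers bounded by a fixed polynomial in $n$. We use the following notation:

- $[n]=\{1,\dots,n\}$.
- An SA is a non-constant map $a:S\to[n]$.
- An instance $y$ is *foreign* to $x$ if $a(y)\ne a(x)$.

### 3.1 The cost of evaluating one more SA

The maximal distance of [1] is
$$D(a)=\max_{x\in S}\delta_a(x),\qquad \delta_a(x)=\min\{d(x,y):a(y)\ne a(x)\}.$$

An *$(\alpha,s,q)$-scheme* has two stages, which share random bits. The first sees $d$, but not $a$, and writes an index of $s$ bits. The second receives the index and $a$, makes at most $q$ adaptive probes to $d$, and returns $\hat D$. For every fixed $d$ and $a$, we require
$$\mathbb P\big(D(a)\le\hat D\le\alpha D(a)\big)\ge 2/3.$$
Let $q_\alpha(n,s)$ be the least $q$ for which such a scheme exists.

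**Theorem 1.** *There is a constant $C$ such that the following hold for all large $n$ and all $s\ge n$.*

*(i) If $1\le\alpha<2$, then $q_\alpha(n,s)=O(n^3\log n/s)$. Moreover,*
$$q_\alpha(n,s)\ge\frac{n^3}{Cs\log^4n}\qquad\text{for } s\le \frac{n^2}{C\log^2n}.$$

*(ii) If $2\le\alpha<3$, then $q_\alpha(n,s)=O(n^4\log^3n/s^2)$, and $q_\alpha(n,s)=0$ for $s\ge C(n\log n)^{3/2}$. Moreover,*
$$q_\alpha(n,s)\ge\frac{n^4}{s^2\,2^{C\sqrt{\log n}}}\qquad\text{for } s\le \frac{n^{3/2}}{2^{C\sqrt{\log n}}}.$$

*(iii) If $0<\varepsilon\le1$, then $q_{3+\varepsilon}(n,s)=0$ for $s\ge C\varepsilon^{-1}n\log^2n$.*

*The lower bounds hold even for binary SAs and metrics whose nonzero distances lie in $\{1,2,3\}$.*

**Remarks.**

1. *ApproxDist* with $m_1$ repetitions and window $m_2$ fits this model. Its index consists of $2m_1$ sorted orders, so $s=O(m_1n\log n)$ and $q\le4m_1m_2n$.
2. For $n_a$ SAs, [1] takes the maximum of their distances. The median of $O(\log(2n_a))$ independent copies of a scheme handles all of them simultaneously.

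### 3.2 Three approximation schemes

#### 3.2.1 Exact evaluation from solved examples

The first index stores a few SAs together with their answers. These answers give lower bounds on distances, which rule out most candidates for a new SA.

**Lemma 2.** *Let $R\subseteq S$ and let $t\ge1$ be an integer. There is a random index of $O(tn\log n)$ bits from which, for each fixed SA $a$, all values $\delta_a(x)$ with $x\in R$ can be found exactly using at most $|R|n/(t+1)$ probes in expectation.*

*Proof.* For $x\in R$, give $y$ the key $\kappa_x(y)=(d(x,y),y)$, and order keys lexicographically. Let $\kappa_x^*(a)$ be the least key of a point foreign to $x$. Put $v_{xy}(a)=\kappa_x^*(a)$ if $y$ is foreign to $x$, and $v_{xy}(a)=-\infty$ otherwise.

The index stores $R$, some SAs $a_1,\dots,a_t$, and all keys $\kappa_x^*(a_i)$. It therefore determines
$$L(x,y)=\max_i v_{xy}(a_i)\le\kappa_x(y).$$

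Given $a$ and $x$, initialise the best key to the least stored key $\kappa_x^*(a_i)$ whose point is foreign to $x$ under $a$. Use $+\infty$ if there is none. Visit the foreign points $y$ in increasing order of $L(x,y)$. Stop when $L(x,y)$ is at least the best key; otherwise probe $d(x,y)$ and update the best key. This finds $\kappa_x^*(a)$.

Only points with $L(x,y)<\kappa_x^*(a)$ are probed. This is immediate if $\kappa_x^*(a)$ is a stored key. Otherwise, the point $y^*$ attaining it has $L(x,y^*)<\kappa_x^*(a)$. It is then probed before any point with $L(x,y)\ge\kappa_x^*(a)$ is reached, and the search stops there.

Thus a probe of $(x,y)$ implies that $v_{xy}(a)>v_{xy}(a_i)$ for every $i$. If $a,a_1,\dots,a_t$ are independent samples from one distribution, this has probability at most $1/(t+1)$, by symmetry. For every distribution of $a$, some tuple therefore has expected cost at most $|R|n/(t+1)$. There are finitely many SAs, so the minimax theorem gives one distribution over tuples with this expected cost for every $a$. ∎

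Take $R=S$ and $t=\Theta(s/(n\log n))$. Return $+\infty$ if the search would exceed three times the bound in Lemma 2. Markov's inequality gives the upper bound in Theorem 1(i). When $s=O(n\log n)$, probing every pair already meets the upper bounds in both (i) and (ii).

#### 3.2.2 Factor 2 from landmarks

For each $x$, store a list of its $t\le n$ nearest points and their distances. Choose a set $R$ meeting every list. Some point always lies in at least a $t/n$ fraction of the lists not yet met, so greedy selection gives $|R|=O((n/t)\log n)$.

If the list of $x$ contains a foreign point, it determines $\delta_a(x)$. Otherwise, choose $p\in R$ in the list. Then $a(p)=a(x)$ and $d(x,p)\le\delta_a(x)$, so
$$\delta_a(x)\le d(x,p)+\delta_a(p)\le2D(a).$$
Use the middle expression as the estimate for $x$. The largest estimate over all $x$ lies in $[D(a),2D(a)]$.

Lemma 2, with the same cutoff, supplies all values $\delta_a(p)$ using $O(n^2\log n/t^2)$ probes and $O(tn\log n)$ bits. Taking $t=\Theta(s/(n\log n))$ gives the probe bound in (ii).

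Alternatively, take $t=\lceil\sqrt{n\log n}\rceil$ and store all distances from $R$. This uses $O((n\log n)^{3/2})$ bits and no probes, which covers all larger $s$.

#### 3.2.3 Factor $3+\varepsilon$ from disjoint balls

Consider the radii $0$ and $(1+\varepsilon/3)^j$ for $j\ge0$, up to the first that reaches the diameter. For each radius $r$, store a maximal family of pairwise disjoint closed balls of radius $r$ in $S$. Each family takes $O(n\log n)$ bits, and there are $O(\varepsilon^{-1}\log n)$ families.

Say that $r$ *passes* if every stored ball of radius $r$ contains two values of $a$. Every $r\ge D(a)$ passes.

Conversely, suppose that $r$ passes. By maximality, the ball of radius $r$ about any $x$ meets a stored ball. All points of that stored ball are within $3r$ of $x$, and one of them is foreign to $x$. Hence $D(a)\le3r$.

Return $3r$ for the least passing radius. This lies in $[D(a),(3+\varepsilon)D(a)]$, which proves (iii). The scheme is deterministic and takes $O(\varepsilon^{-1}n\log n)$ time per SA.

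### 3.3 Optimality analysis

We construct many hidden clusters, called stars, and let an SA test whether each of them contains a foreign point. Stars must share points, so that they hold more information than the index can store. Induced matchings prevent this sharing from creating short paths.

#### 3.3.1 Two known tools

A matching is *induced* if the graph has no other edge between its vertices. We include a proof of the form of the construction in [12], [13] that we need.

**Lemma 3.** *For every integer $t\ge2$, there is a simple bipartite graph with at most $t$ vertices on each side and at least $t^2/\gamma$ edges, whose edges split into at most $\gamma t$ induced matchings. Here $\gamma=2^{O(\sqrt{\log t})}$.*

*Proof.* Let $m=\lceil\sqrt{\log_2t}\rceil$ and $N=\lfloor t^{1/m}\rfloor\le2^m$. Each side is a copy of $[N]^m$, whose size lies between $t/2^m$ and $t$. Squared Euclidean distances take at most $m4^m$ values. Join $i$ to $j$ when $\|i-j\|^2$ equals the most frequent value $\rho$. This gives at least $t^2/(m16^m)$ edges.

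Group the edges by $w=i+j$. There are at most $2^mt$ groups, and each is a matching. Every vertex $i$ covered by the group of $w$ satisfies $\|2i-w\|^2=\rho$. If $(i,j)$ is any edge between two such vertices, the parallelogram law gives
$$\|2i+2j-2w\|^2=4\rho-4\|i-j\|^2=0.$$
So that edge belongs to the group. Take $\gamma=m16^m$. ∎

**Lemma 4** (Tribes [14]; see also [15, Theorem 1])**.** *Let $t\ge2$, and let Alice and Bob hold $A,B\in\{0,1\}^{u\times t}$, respectively. Deciding, with error at most $1/3$, whether every $i\in[u]$ has an $r\in[t]$ with $A_{ir}=B_{ir}=1$ requires $\Omega(ut)$ bits of communication.*

This also holds with public randomness, which saves only $O(\log(ut))$ bits at constant error [17].

#### 3.3.2 The hard datasets

Fix integers $t\ge2$ and $b\ge1$. Fix a simple bipartite graph whose edge set $E$ splits into nonempty induced matchings $M_1,\dots,M_K$.

Alice holds bits $A(e,\ell,r)$ and Bob holds bits $B(e,\ell,r)$, for $e\in E$, $\ell\in[b]$ and $r\in[t]$. Call $(e,\ell)$ *hit* if $A(e,\ell,r)=B(e,\ell,r)=1$ for some $r$. Extend the inputs to labels in $[2b]$ by
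$$A(e,b+\ell,r)=0,\qquad B(e,b+\ell,r)=1-B(e,\ell,r).$$
For each $e$ and $r$, exactly $b$ labels now have $B=1$.

**Points.** A *star* is a triple $\sigma=(e,\ell,\beta)\in E\times[2b]\times\{0,1\}$. We call it a star of $e$, and of the matching containing $e$. It is *tested* if $\ell\le b$ and $\beta=1$. The dataset has three kinds of points.

- Each vertex of the graph has an array of *shared* points, with $t$ rows of length $2b$. These points have type Y on the left side and type Z on the right.
- Each star $\sigma=(e,\ell,\beta)$ has three *private* members: a centre $x_\sigma$, a point $y_\sigma$ of type Y, and a point $z_\sigma$ of type Z. They carry label $\ell$ and Alice bit $\beta$.
- There is a *special hub* $o$ and at least one *ordinary hub*. Extra ordinary hubs bring the total to $n$.

**Hidden memberships.** A *slot* is a pair $(e,p)$, where $p$ is a shared point in the array of an endpoint of $e$. For each edge, endpoint and row, independently label the $2b$ slots by a uniformly random bijection onto $[2b]$.

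A slot $(e,p)$ in row $r$ with label $\ell$ has *Alice bit* $A(e,\ell,r)$ and *Bob bit* $B(e,\ell,r)$. It makes $p$ a member of the star $(e,\ell,A(e,\ell,r))$. Write $Y_\sigma$ and $Z_\sigma$ for the members of $\sigma$ of types Y and Z, including the private ones.

The stars of one edge are disjoint and cover both of its arrays. Hence the set
$$Z^k=\bigcup\{Z_\sigma:\sigma\text{ is a star of }M_k\}$$
depends on neither the inputs nor the labelling.

**Distances.** The following pairs have distance 1:

- $x_\sigma$ and any point of $Y_\sigma$;
- any point of $Y_\sigma$ and any point of $Z_\sigma$;
- an ordinary hub and either $o$ or any point of type Y or Z;
- $o$ and any point of type Z.

For a star $\sigma$ of $M_k$, the centre $x_\sigma$ has distance 3 from $o$, from all points of type Y outside $Y_\sigma$, and from all points of $Z^k\setminus Z_\sigma$. Every other pair of distinct points has distance 2.

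**SAs.** For each $k\in[K]$, the binary SA $a_k$ takes value 1 on exactly these points:

- the special hub $o$;
- each shared point $p$ having a slot $(e,p)$ with $e\in M_k$ and Bob bit 1;
- all shared points of type Y whose vertex is not covered by $M_k$;
- every $y_\sigma$, except when $\sigma$ is a tested star of $M_k$;
- every $z_\sigma$ for which $\sigma$ is an untested star of $M_k$.

It takes value 0 elsewhere. Given the labelling, Alice knows $d$ and Bob knows all the SAs.

**Lemma 5.** *The function $d$ is a metric. If every $(e,\ell)\in M_k\times[b]$ is hit, then $D(a_k)=1$. Otherwise, $D(a_k)=3$.*

*Proof.* The triangle inequality can fail only if a pair at distance 3 has a common neighbour at distance 1. Let $\sigma$ be a star of $e\in M_k$. The neighbours of $x_\sigma$ are exactly the points of $Y_\sigma$. None of them neighbours $o$ or a point of type Y. It remains to show that if $y\in Y_\sigma$ neighbours $z\in Z^k$, then $z\in Z_\sigma$.

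Some star $\tau$, of an edge $e'$, contains both $y$ and $z$. If $y$ is private, then $\tau=\sigma$. Otherwise, $e'$ and $e$ have the same left endpoint, and there are two cases.

- If $z$ is private, then $z\in Z^k$ gives $e'\in M_k$.
- If $z$ is shared, then both endpoints of $e'$ are covered by $M_k$. Since $M_k$ is induced, again $e'\in M_k$.

In both cases $e'=e$. The stars of $e$ are disjoint, so $\tau=\sigma$, as required.

Now consider a tested star $\sigma=(e,\ell,1)$ of $M_k$. On each side, it has one shared member in row $r$ when $A(e,\ell,r)=1$, and none otherwise. That member has value $B(e,\ell,r)$. So both $Y_\sigma$ and $Z_\sigma$ contain value 1 if $(e,\ell)$ is hit, and neither does otherwise.

Suppose that all these pairs are hit. Then every $Y_\sigma$ contains value 1, and so does $Z_\sigma$ for every star of $M_k$. Each point has a foreign neighbour at distance 1:

- A centre $x_\sigma$ has one in $Y_\sigma$.
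- A type-Y point of value 0 belongs to a star $\sigma$ of $M_k$, and has one in $Z_\sigma$.
- Type-Y points of value 1, type-Z points and hubs each neighbour a hub of the opposite value.

Hence $D(a_k)=1$.

Suppose instead that $(e,\ell)$ is not hit, and let $\sigma=(e,\ell,1)$. Every point of value 1 is $o$, a type-Y point outside $Y_\sigma$, or a point of $Z^k\setminus Z_\sigma$. All of these are at distance 3 from $x_\sigma$, which has value 0. ∎

**The flat variant.** For factors below 2, use two vertices joined by $K$ parallel edges, each forming its own $M_k$. Keep the same construction, but give every Y–Z pair distance 1 and replace every distance 3 by 2. All nonzero distances are 1 or 2, so this is a metric.

If all pairs in $M_k\times[b]$ are hit, the proof above gives $D(a_k)=1$. Otherwise, some centre has no foreign neighbour at distance 1, and $D(a_k)=2$.

**Locality of probes.** Call a pair of points *public* if its distance is independent of the inputs and the labelling. In either construction, a non-public pair has one of two forms:

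- a private member of a star of $e$ and a shared point in an array of $e$;
- two shared points in the two arrays of an edge $e$.

The second form does not occur in the flat variant, so the pair always determines $e$. Its distance depends only on whether the two points belong to the same star of $e$. This happens exactly when their labels and their Alice bits agree, using the slot at $e$ for a shared point.

#### 3.3.3 From a scheme to a protocol

Bob will run the second stage of the scheme. He knows the labelling, so he needs Alice's help only when a probe finds two equal labels. The scheme is not given the labelling and can rarely find a new such pair.

**Proposition 6.** *Suppose that an $(\alpha,s,q)$-scheme with $s\ge1$ is correct on the datasets above, where $\alpha<3$, or $\alpha<2$ for the flat variant. Then*
$$s+\frac{Kq}{b}=\Omega\!\left(\frac{|E|\,bt}{\log^2n}\right).$$

*Proof.* Take the median of $O(\log n)$ independent copies. Since $K\le n$, all $K$ SAs are then answered correctly with probability at least $9/10$, for every labelling. The index has $s'=O(s\log n)$ bits, and the $K$ runs make at most $Q=O(Kq\log n)$ probes in total.

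The players draw the labelling and the scheme's coins publicly and independently. Alice sends the index. Bob runs the second stage on $a_1,\dots,a_K$ in turn.

Bob answers public probes himself. He also answers probes whose two labels differ, because the points then lie in different stars. Call a slot *open* once he has received its Alice bit. A non-public probe is *revealing* if its labels agree and it involves a slot that is not yet open. On such a probe, Bob asks Alice to open the one or two slots concerned, at a cost of $O(\log n)$ bits. He can thus answer every probe.

By Lemma 5 and its flat version, correct estimates tell Bob whether all pairs in $E\times[b]$ are hit. Abort the protocol when the number of revealing probes reaches
$$h=s'+4+\lceil864Q/b\rceil.$$
Lemma 7 below bounds the probability of aborting by $2^{s'-h}\le1/16$. The total error is less than $1/3$, and the communication is
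$$s'+O(h\log n)=O\big((s+Kq/b)\log^2n\big).$$
Lemma 4, with $u=|E|b$, gives the result. ∎

**Lemma 7.** *Fix $A$, $B$ and the scheme's coins. For every integer $h\ge1$, the probability over the labelling that the simulation makes at least $h$ revealing probes is at most*
$$2^{s'}\left(\frac{432\,Q}{hb}\right)^h.$$

*Proof.* Condition on the Bob bits of all slots. This fixes $a_1,\dots,a_K$. For each edge, endpoint and row, the labelling now consists of two uniform bijections between sets of size $b$, one for each Bob bit. All these bijections are independent. For $j\le b$,
$$b(b-1)\cdots(b-j+1)\ge(b!)^{j/b}\ge(b/3)^j.$$
Multiplying over the bijections, any $j$ distinct slots receive prescribed labels with probability at most $(3/b)^j$.

Give each execution with at least $h$ revealing probes a *record*, consisting of:

1. the index;
2. the positions of its first $h$ revealing probes;
3. for each of them, whether it opens one or two slots, and their Alice bits;
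4. for each that opens two slots, their common label.

We claim that the record suffices to replay the execution through its $h$-th revealing probe, while recovering the label and Alice bit of every open slot. We argue by induction on the probes. The index, SAs, coins and previous answers determine the next probe, and its answer is found as follows.

- A public probe has a known answer.
- If all slots involved are open, their labels and Alice bits give the answer.
- If the probe involves an unopened slot but is not revealing, its labels differ. This gives the answer.
- If it is revealing and opens one slot, that slot has the already known label of the other point. If it opens two, their label is recorded. In both cases the new Alice bits are recorded too.

This proves the claim.

Suppose that $f$ of the $h$ probes open two slots. The record then prescribes the labels of $h+f$ distinct slots, so it occurs with probability at most $(3/b)^{h+f}$. Once we fix which of the $h$ probes open two slots, there are at most $2^{s'}\binom Qh4^h(2b)^f$ records. Their total probability is at most
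$$2^{s'}\binom Qh(12/b)^h\,6^f\le2^{s'}\binom Qh(72/b)^h.$$
Sum over the $2^h$ choices and use $\binom Qh\le(3Q/h)^h$. The resulting bound holds for every conditioning, so it also holds unconditionally. ∎

#### 3.3.4 Choice of parameters

*Proof of the lower bound in Theorem 1(ii).* Let $t\ge2$ satisfy $18t^2\le n$. Take the graph of Lemma 3 and
$$b=\lfloor n/(18t^2)\rfloor\ge n/(36t^2).$$
There are at most $4bt^2$ shared points and $12bt^2$ private points, which leaves room for the hubs. Since $|E|\ge t^2/\gamma$ and $K\le\gamma t$, Proposition 6 gives
$$s+\frac{qt^3}{n}\ge\frac{nt}{\Gamma}$$
for some $\Gamma=2^{O(\sqrt{\log n})}\ge1$ that does not depend on $t$.

Choose $t=\lceil2\Gamma s/n\rceil$. Then $2\le t\le3\Gamma s/n$, and $18t^2\le n$ whenever $s\le n^{3/2}/(13\Gamma)$. As $s\le nt/(2\Gamma)$, we obtain
$$q\ge\frac{n^2}{2\Gamma t^2}\ge\frac{n^4}{18\Gamma^3s^2}.\qquad\blacksquare$$

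*Proof of the lower bound in Theorem 1(i).* Use the flat variant with $K=|E|=t$ and $b=\lfloor n/(18t)\rfloor$, where $2\le t\le n/18$. It has $16bt$ points besides the hubs. Proposition 6 gives
$$s+\frac{qt^2}{n}\ge\frac{nt}{\Gamma},\qquad 1\le\Gamma=O(\log^2n).$$
The choice $t=\lceil2\Gamma s/n\rceil$ is allowed when $s\le n^2/(54\Gamma)$. It yields $q\ge n^3/(6\Gamma^2s)$. ∎

## 4 Consequences for Fairness Evaluation

We now apply Theorem 1 to three questions about [1]. The answers are deductions, and we report no experiments.

- **RQ1.** Can better sort keys or hyperparameters guarantee a factor below 3?
- **RQ2.** Is HFM, which is a ratio, easier to estimate than the distances in it?
- **RQ3.** What remains true for Euclidean data?

### 4.1 Effect of the hyperparameters $m_1$ and $m_2$

Replace the projections in *ExtendDist* by any sort keys that ignore the SA, and combine the scanned distances by any rule. By Remark 1 and Theorem 1(ii), a guarantee below 3 in all metrics requires
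$$m_1^3m_2\ge n^{1-o(1)}.$$
This includes the case where $s$ exceeds the range of the lower bound, since then $m_1\ge n^{1/2-o(1)}$. The scan budget $m_1m_2n$ must therefore be at least $n^{4/3-o(1)}$. In contrast, Section 3.2.3 attains every fixed factor above 3 in near-linear time per SA.

### 4.2 Estimating HFM itself

For a classifier $f$, maximum HFM is $\mathbf{df}=\log(D_f/D)$. Here $D_f$ uses distances between feature–prediction vectors, and $D$ uses distances between feature–label vectors. When both are positive, two $\alpha$-approximations give $\mathbf{df}$ within additive error $\log\alpha$.

**Corollary 8.** *Consider features in $[0,1]^n$, binary labels and SAs, and the $\ell_\infty$ norm, with probes allowed to either distance. Estimating $\mathbf{df}$ within a fixed additive error below $\frac12\log3$, with probability $2/3$, is subject to the lower bound in Theorem 1(ii). Error below $\frac12\log2$ is subject to that in Theorem 1(i).*

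*Proof.* In a hard dataset, give $p$ the features $(d(p,p')/3)_{p'\in S}$. By the triangle inequality, their $\ell_\infty$ distances equal $d/3\le1$. Let $f$ predict label 1 everywhere, so that $D_f=D(a)/3$.

Give $o$ true label 2 and every other point true label 1. Then $o$ is at distance 1 from all other points, and no distance exceeds 1. Hence $D=1$ and $\mathbf{df}=\log(D(a)/3)$. Either kind of probe can be answered with one probe to $d$. The stated accuracies therefore give schemes with factors below 3 and 2 on the hard datasets. ∎

### 4.3 Euclidean data

**Corollary 9.** *Both bounds in Theorem 1(i) hold for exact evaluation of $D(a)$ on $n$ points in Euclidean space $\mathbb R^n$ whose squared distances are polynomially bounded integers.*

*Proof.* Let $\Delta$ be the distance matrix of a flat dataset. The matrix $2nI-\Delta$ is symmetric and diagonally dominant with positive diagonal, so it is a Gram matrix. Its vectors have squared distances $4n+2d(p,p')$ for $p\ne p'$. Probes translate in both directions, and the exact Euclidean answer determines the original one. For the upper bound, Lemma 2 only compares distances, so it applies to their squares. ∎

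### 4.4 Discussion and limitations

The experiments in [1] use Euclidean distance. The lower bounds for fixed $\alpha>1$ cannot hold there in our model, because a near-linear Euclidean sketch preserves all distances approximately [18]. Our result shows that a near-linear method with a guarantee below 3 must use more than the triangle inequality. It says nothing about typical datasets or about average HFM.

We count index bits and probes. The schemes using Lemma 2 rely on a minimax distribution that we do not construct efficiently, and their other computation can be large. Both probe-free schemes are deterministic and run in polynomial time.

Two questions remain open. One is the optimal trade-off at exactly $\alpha=3$. The other is whether the factor $2^{O(\sqrt{\log n})}$ in Theorem 1(ii) can be reduced to a polylogarithm.

## 5 Conclusion

We studied how accurately the maximal distance behind HFM can be evaluated in a general metric, using an index built before the SA is known and a limited number of probes. The combined cost is $n^{3/2\pm o(1)}$ for factors below 2, is $n^{4/3\pm o(1)}$ for factors in $[2,3)$, and is near-linear for fixed factors above 3. In this model, the budget of *ExtendDist* can guarantee every factor above 3, up to logarithmic overhead, and no factor below it.
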